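# CLASSES BURIED IN AN IMPULSIVE SPECTRUM: HOW MANY EIGENVECTORS CLASSIFY?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a large dimensional elliptical mixture with heavy-tailed noise, the dominant eigenvectors of the plain Gram matrix are captured by noise impulses. We ask where the classes have gone, and count the eigenvectors whose signs recover them. For two classes and noise of tail index $a$, such eigenvectors appear when the squared separation reaches $n^{1/(2a+1)+o(1)}$. They then come in polynomial number, far below the top of the spectrum, although each is asymptotically orthogonal to the class vector. We obtain their number with its exact constant, and show that a median finds one of them without labels.

*Index Terms*— Random matrix theory; elliptical mixtures; spectral clustering; eigenvector localization.

## 1. INTRODUCTION

Spectral clustering is usually analyzed by locating an isolated eigenvalue of a kernel matrix, then measuring the alignment of its eigenvector with the classes. Couillet [1] carries this out for data $x_i=\mu_a+\sqrt{\tau_i}w_i$ with heavy-tailed impulses $\tau_i$. The Gram matrix $\frac1nX^\mathsf{T}X$ then has an unbounded limiting spectrum, which hides the class eigenvalue, and robust weights are introduced to uncover it. The same article remarks that, under Tyler's weights, the entries of an eigenvector can collapse towards zero and still have the correct signs.

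This remark raises a question about the unweighted matrix. Poor alignment does not rule out correct signs, and nothing forces one to use the top of the spectrum. *How many eigenvectors of $\frac1nX^\mathsf{T}X$ classify the data, and which ones?*

Earlier results do not seem to address this. For heavy-tailed elliptical data, [2, 3] describe the largest noise eigenvalues and treat signals strong enough to appear among them, which for tail index $a$ means a strength of about $n^{1/a}$. Informative non-leading eigenvectors are studied in [4], where they require a gap in the limiting noise spectrum, and by the replica method for Euclidean matrices in [5]. The closest mechanism to ours is the spreading of a vector over many neighboring eigenvectors in the Rosenzweig–Porter model [6, 7]. These works measure eigenvalues and overlaps, and do not consider classification by signs.

Our main contribution is to show that classification has its own transition, at the much smaller strength $n^{1/(2a+1)}$, and to count the classifying eigenvectors beyond it. For the Student impulses with one degree of freedom simulated in [1], and a squared separation $\ell=n^\beta$, there are none for $\beta<1/3$ and of the order of $\sqrt{n/\ell}$ for $1/3<\beta<1$. When $1/3<\beta<1/2$, all of them have vanishing alignment.

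All proofs are given in the appendix.

## 2. MODEL AND PRELIMINARY RESULTS

Let $X=[x_1,\dots,x_n]\in\mathbb R^{p\times n}$, with $c=p/n\to c_0\in(0,1)$ and
$$x_i=y_i\mu+\sqrt{\tau_i}\,w_i .$$
The labels $y_i\in\{\pm1\}$ and the vector $\mu\neq0$ are deterministic. The $w_i$ are uniform on $\sqrt p\,\mathcal S^{p-1}$, the $\tau_i>0$ have a fixed law $\mathcal T$, and all are independent. We assume that the density $f$ and the tail $\bar F$ of $\mathcal T$ satisfy
$$tf(t)/\bar F(t)\to a\in(0,\infty)\qquad(t\to\infty).$$
Thus $\bar F$ is regularly varying with index $-a$, and no moment is required.

Three parameters govern the results:
$$\ell=\|\mu\|^2,\qquad r=n\bar F(\ell/c),\qquad \omega=\sqrt{\ell/n}.$$
Here $r$ is the expected number of samples whose noise energy $\frac1n\tau_i\|w_i\|^2$ exceeds the signal eigenvalue $\ell$. It measures how deeply the classes are buried. Throughout, $\ell\le n^{1-\delta}$ for some fixed $\delta\in(0,1)$, and $A\ll B$ means $A/B\to0$.

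Let $\lambda_1\ge\dots\ge\lambda_p$ be the nonzero eigenvalues of $K=\frac1nX^\mathsf{T}X$, with unit eigenvectors $\mathbf u_j$, and let $\mathbf v_j=X\mathbf u_j/\sqrt{n\lambda_j}$. We examine the whole tail of the spectrum,
$$\mathcal J=\{j:\lambda_j\ge L\},$$
where $L\le\log n$ tends to infinity arbitrarily slowly. Clustering by the signs of $\mathbf u_j$ has error rate
$$\mathrm{err}_j=\min_{\pm}\tfrac1n\#\{i:\pm y_i[\mathbf u_j]_i\le0\}.$$
This rate is determined by the single number $s_j=|\mu^\mathsf{T}\mathbf v_j|$.

**Theorem 1 (Error of an Eigenvector)** *Let $\Phi$ be the standard normal distribution function and $\mathcal E(s)=\int\Phi(-s/\sqrt t)\,\mathcal T(dt)$. Then*
$$\max_{j\in\mathcal J}|\mathrm{err}_j-\mathcal E(s_j)|=o_p(1).$$

The function $\mathcal E$ is continuous and strictly decreasing from $1/2$ to $0$. Since $\sum_js_j^2=\ell$, the problem is to find how the eigenvectors share this total.

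## 3. MAIN RESULTS

We first determine when a classifying eigenvector exists. To find one, we rank the principal components by a robust scale in place of their variance, a device familiar from robust covariance estimation [8]:
$$\hat\jmath\in\arg\max_{j\in\mathcal J}\ \sqrt{\lambda_j}\ \mathrm{median}_i\,|[\mathbf u_j]_i| .$$

**Theorem 2 (Classification Phase Transition)** *The following limits hold in probability.*

1. *If $r\ll\sqrt{n\ell}$, then $\mathrm{err}_{\hat\jmath}\to0$.*
2. *If $r\gg\sqrt{n\ell}\,\log^3n$, then $\min_{j\in\mathcal J}\mathrm{err}_j\to1/2$.*
3. *If $r\gg\sqrt n\,\log^3n$, then $\max_{j\in\mathcal J}\frac1n(y^\mathsf{T}\mathbf u_j)^2\to0$.*
4. *If $r\to\infty$, then $\mathrm{err}_1\to1/2$.*

As $r$ increases, classification therefore survives both the failure of the dominant eigenvector and the loss of all alignment.

We now count. Fix $\varepsilon\in(0,1/2)$ and set
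$$N(\varepsilon)=\#\{j\in\mathcal J:\mathrm{err}_j\le\varepsilon\},\qquad s_\varepsilon=\mathcal E^{-1}(\varepsilon).$$

**Theorem 3 (Number of Classifying Eigenvectors)** *Assume $r\ll\sqrt{n\ell}$.*

1. *If $r\omega\to0$, then $N(\varepsilon)=1$ with probability tending to one, and the corresponding eigenvector has $\frac1n(y^\mathsf{T}\mathbf u_j)^2\to1$.*
2. *If $r\omega\to\infty$, then $N(\varepsilon)/(r\omega)$ and its inverse are bounded in probability. Suppose also that $r/\sqrt n$ tends to $0$ or $\infty$, and let*
$$\chi\sim\mathcal N(1,1/c_0)\ \text{ if }r\ll\sqrt n,\qquad \chi\sim\mathcal N(0,1+1/c_0)\ \text{ if }r\gg\sqrt n .$$
*Then*
$$N(\varepsilon)=(1+o_p(1))\,\frac{2a\,\mathbb E|\chi|}{s_\varepsilon}\;r\sqrt{\frac\ell n}.$$
*More precisely, there is a deterministic $E_*\sim\ell$ such that, with $d(x)=(x-E_*)/(E_*\omega)$, for every fixed interval $I\subset\mathbb R$,*
$$\frac{\#\{j\in\mathcal J:\ d(\lambda_j)\in I,\ \mathrm{err}_j\le\varepsilon\}}{r\omega}=a\int_I\mathbb P(|\chi|\ge s_\varepsilon|x|)\,dx+o_p(1).$$

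**Remark 1 (Orthogonal vectors with the same signs)** The entries of an eigenvector are
$$\sqrt{n\lambda_j}\,[\mathbf u_j]_i=y_i\,\mu^\mathsf{T}\mathbf v_j+\sqrt{\tau_i}\,w_i^\mathsf{T}\mathbf v_j .\tag{1}$$
When $\lambda_j\sim\ell$ and $1\ll s_j^2\ll\ell$, the first term fixes almost all signs but carries a vanishing share of the norm. The norm sits on a few large impulses, which decide inner products and barely affect error rates. This is how many orthogonal vectors can have nearly the sign pattern $y$.

The two laws of $\chi$ reflect a localization transition of the noise. A typical noise eigenvector at level $\ell$ lives on one sample if $r\ll\sqrt n$, and on many samples if $r\gg\sqrt n$.

**Remark 2 (Phase diagram)** For $\ell=n^\beta$ with $0<\beta<1$, we have $r=n^{1-a\beta+o(1)}$, and the theorems give the following.

| Range | $N(\varepsilon)$ |
|---|---|
| $(2a+1)\beta<1$ | $0$ |
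| $(2a-1)\beta<1<(2a+1)\beta$ | $n^{(1-(2a-1)\beta)/2+o(1)}$ |
| $(2a-1)\beta>1$ | $1$ |

All alignments in $\mathcal J$ vanish for $\beta<1/(2a)$, and $\mathbf u_1$ is at chance level for $\beta<1/a$. At the first threshold the count jumps from zero to the exponent of $\ell$, which is the largest that $\sum_js_j^2=\ell$ allows. For $a>1/2$ it then *decreases* as the classes move apart.

## 4. CONCLUDING REMARKS

Under impulsive noise, the labels can be copied into the signs of a whole band of eigenvectors that neither eigenvalue isolation nor alignment would single out. Robust kernels remain the better algorithm, since they already give non-trivial classification at bounded separation [1]. Our results locate the separation below which every tail eigenvector of the plain kernel fails.

Some cases remain open. A factor $\log^3n$ separates the first two items of Theorem 2, and Theorem 3 does not identify the limit when $r\asymp\sqrt n$ or $r\omega\asymp1$. We have not treated eigenvalues of order one, more than two classes, or a general scatter matrix.

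## APPENDIX: PROOFS

A quantity is *negligible* if it is smaller than every power of $1/n$, and "w.o.p." means outside an event of negligible probability. Set
$$W=[w_1,\dots,w_n],\quad Z=n^{-1/2}W\mathrm{diag}(\sqrt{\tau_i}),\quad B=Z^\mathsf{T}Z,\quad \rho(E)=\bar F(E/c).$$
Write $Zu_k^0=\sqrt{b_k}\,v_k^0$ for the singular value decomposition of the noise. We have $X/\sqrt n=Z+\sqrt\ell\,e\xi^\mathsf{T}$, with $e=\mu/\sqrt\ell$ and $\xi=y/\sqrt n$.

Rotating the data, or flipping the signs of samples together with their labels, preserves all the quantities in the theorems. We may thus take $e$ uniform on the unit sphere and $\xi$ uniform on $\{\pm n^{-1/2}\}^n$, with $e,\xi,Z$ independent.

Let $\mathcal I=\{i:\tau_i>\sqrt L\}$. We use three standard facts. The first two follow from the Gaussian singular value bounds and the Hanson–Wright inequality [9], on writing spherical vectors as normalized Gaussian vectors.

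**(F1)** W.o.p., $|\mathcal I|=o(n)$, $\|W\|^2\le Cn$ and $\|\frac1nW_{\mathcal I}^\mathsf{T}W_{\mathcal I}-cI\|=o(1)$.

**(F2)** For a matrix $A$ of suitable size independent of $(e,\xi)$, each of $e^\mathsf{T}Ae-\frac1p\mathrm{tr}A$, $\xi^\mathsf{T}A\xi-\frac1n\mathrm{tr}A$ and $e^\mathsf{T}A\xi$ is $O(\|A\|_F\log^2n/n)$ w.o.p.

**(F3)** W.o.p.,
$$\frac1n\sum_k\min(1,b_k/L)\le\kappa_n:=\int\min(1,ct/L)\,\mathcal T(dt)+n^{-\delta/4}\to0.$$
Indeed, $B_{ii}=c\tau_i$, so by concavity the left side is at most $\frac1n\sum_i\min(1,c\tau_i/L)$. Hoeffding's inequality then applies.

### A. Proof of Theorem 1

Let $\mathcal V=\mathrm{span}(e,\ w_i:i\in\mathcal I)$, and let $P$ project on $\mathcal V^\perp$. By (F1), uniformly for $j\in\mathcal J$,
$$\|P\mathbf v_j\|\le\|PX\|/\sqrt{n\lambda_j}\lesssim L^{-1/4}.$$
So $\mathbf v_j$ is within $o(1)$ of a unit vector $v_j'\in\mathcal V$. As $\|W\|^2\le Cn$, for each fixed $\kappa>0$ only $o(n)$ indices satisfy $|w_i^\mathsf{T}(\mathbf v_j-v_j')|>\kappa$.

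Condition on $\mathcal I$, $e$, $y$ and $W_{\mathcal I}$. The pairs $(\tau_i,y_iw_i)$, $i\notin\mathcal I$, are i.i.d. The sets
$$\{(\tau,w):s/\sqrt\tau+w^\mathsf{T}v\le t\},\qquad s,t\in\mathbb R,\ v\in\mathcal V,\ \|v\|=1,$$
have VC dimension at most $\dim\mathcal V+2=o(n)$. The expected uniform deviation of their empirical frequencies is $O(\sqrt{(\dim\mathcal V+2)/n})=o(1)$ [9]. Their probabilities are $\int\Phi(t-s/\sqrt\tau)\mathcal T(d\tau)+o(1)$, uniformly. Use (1), take $t=\pm\kappa$, and let $\kappa\to0$. ∎

### B. A local law in the tail of the noise spectrum

Define
$$H(\zeta)=\int\frac{t}{t-\zeta}\,\mathcal T(dt),\qquad h(z)=\frac1n\sum_k\frac{b_k}{b_k-z}.$$

**Lemma 1** *Let $\zeta=x(1+\imath\phi)$ with $x\to\infty$, $\phi\to0$ and $\bar F(x)=O(\phi)$. Then*
$$H(\zeta)\to0,\quad \zeta H'(\zeta)\to0,\quad \Im H(\zeta)=\pi a\bar F(x)+o(\phi),\quad \int\frac{t^2\,\mathcal T(dt)}{|t-\zeta|^2}=O(1).$$

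*Proof.* For $|t-x|>x/2$, both $t/|t-\zeta|$ and $t(t+x)/|t-\zeta|^2$ are $O(\min(1,t/x))$. This range therefore contributes $o(1)$ to $H$, $\zeta H'$, $\Im H/\phi$ and the last integral.

On the remaining range, put $t=x(1+u)$. Then $tf(t)=a\bar F(x)g_x(u)$, where $g_x(u)\to(1+u)^{-a}$ uniformly. The contributions to $H$ and $xH'$ are
$$a\bar F(x)\int_{-1/2}^{1/2}\frac{g_x(u)\,du}{(u-\imath\phi)^m},\qquad m=1,2.$$
For $m=1$, the integral is $O(\log\frac1\phi)$ and its imaginary part tends to $\pi$. For $m=2$, writing $g_x=1+O(|u|)+o(1)$ shows that it is $o(1/\phi)$. The contribution to the last integral of the lemma is $O(\bar F(x)/\phi)$. ∎

Let $S_i=ZZ^\mathsf{T}-\frac1n\tau_iw_iw_i^\mathsf{T}$, and set
$$\tilde h_i(z)=\tfrac1nw_i^\mathsf{T}S_i(S_i-z)^{-1}w_i,\qquad \zeta_i(z)=\frac z{c-\tilde h_i(z)}.$$
Neither depends on $\tau_i$. Since $\|w_i\|^2=p$, Schur's formula gives
$$[(B-z)^{-1}]_{ii}=\frac{\zeta_i}{z(\tau_i-\zeta_i)},\qquad h=\frac1n\sum_i\frac{\tau_i}{\tau_i-\zeta_i}.\tag{2}$$
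For $z=E(1+\imath\theta)$ with $\theta\le1$, splitting the sum at $b_k=2E$ gives
$$\frac1n\sum_k\frac{b_k(b_k+|z|)}{|b_k-z|^2}\lesssim1+\frac{\Im h}\theta .\tag{3}$$

**Lemma 2** *Let $z=E(1+\imath\theta)$ and $\phi=\theta+\rho(E)$. Suppose $E\ge L$, $\theta\le n^{-\delta/2}$ and $n\theta\phi\ge\log^6n$. Then w.o.p.*
$$h=o(1),\qquad \Im h=\pi a\rho(E)+o(\phi),\qquad h=H\Big(\frac z{c-h}\Big)+o(\phi).$$
*The error terms and the probability bound are uniform in $z$.*

*Proof.* We descend through dyadic values of $\theta$, in the manner of [10]. For $\theta\in[\kappa_n^{1/3},2\kappa_n^{1/3}]$, (F3) gives $|h|\lesssim\kappa_n/\theta=o(\theta)$. Also $\rho(E)\le\kappa_n=o(\theta)$. The first two relations thus hold at this scale.

Suppose that they hold at $z'=E(1+2\imath\theta)$. From the definition of $h$,
$$|h(z)-h(z')|\le2\Im h(z'),\qquad \tfrac12\le\Im h(z)/\Im h(z')\le2 .$$
Hence $|h|\le c/4$ and $\theta+\Im h\asymp\phi$ at $z$. We use only these two bounds, with fixed constants, so errors do not accumulate. They place $\zeta=z/(c-h)$ in the deterministic region $|\zeta|\asymp E$, $\arg\zeta\asymp\phi$.

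Removing one sample changes $h$ by at most $2/(n\theta)$. By (F2) applied to $w_i/\sqrt p$, and by (3) applied to $S_i$, w.o.p.
$$\max_i|\tilde h_i-h|\lesssim\frac1{n\theta}+\log^2n\sqrt{\frac\phi{n\theta}}\lesssim\frac\phi{\log n}.$$
Thus $|\zeta_i-\zeta|\lesssim\Im\zeta/\log n$. With $H_n(\zeta)=\frac1n\sum_i\tau_i/(\tau_i-\zeta)$, (2) yields
$$|h-H_n(\zeta)|\lesssim\Im H_n(\zeta)/\log n .$$

In the region above, the summands of $H_n$ are $O(1/\phi)$, and have second moment $O(1)$ by Lemma 1. Since $n\phi^2\ge\log^6n$, Bernstein's inequality gives $|H_n-H|\le\phi/\log n$ w.o.p. at each point. A net of polynomial size makes this uniform, because $|\zeta H_n'|+|\zeta H'|\lesssim\phi^{-2}\le n$.

Therefore $h=H(\zeta)+o(\phi)$. Lemma 1 gives $h=o(1)$, hence $\Re\zeta\sim E/c$, and then the formula for $\Im h$. There are $O(\log n)$ steps in all. ∎

### C. Proof of Theorem 2, items 2–4

As in [11], we reduce to a $2\times2$ problem. Set
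$$Y_0=\begin{pmatrix}0&Z\\Z^\mathsf{T}&0\end{pmatrix},\quad U=\begin{pmatrix}e&0\\0&\xi\end{pmatrix},\quad \Omega=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad Y=Y_0+\sqrt\ell\,U\Omega U^\mathsf{T}.$$
For $\sigma=\sqrt z$, let $R(\sigma)=-\sigma U^\mathsf{T}(Y_0-\sigma)^{-1}U$. The resolvent identity gives $U^\mathsf{T}(Y-\sigma)^{-1}U=R(\sqrt\ell\,\Omega R-\sigma)^{-1}$. Its first entry reads
$$\sum_j\frac{(e^\mathsf{T}\mathbf v_j)^2}{\lambda_j-z}=\frac1{\mathcal D},\qquad \mathcal D=\ell R_{22}-\frac{(\sigma-\sqrt\ell R_{12})^2}{R_{11}}.\tag{4}$$
Exchanging $R_{11}$ and $R_{22}$ gives the formula for $\xi^\mathsf{T}(K-z)^{-1}\xi$.

Apply (F2) and (3) to the blocks of $Y_0(Y_0-\sigma)^{-1}$. Under the conditions of Lemma 2, w.o.p.
$$R=\mathrm{diag}(1-h/c,\ 1-h)+o(\phi).\tag{5}$$
Consequently,
$$\Re\mathcal D=\ell-E+o(\ell+E),\qquad -\Im\mathcal D=\ell\,\Im h+E(\theta+\Im h/c)+o((\ell+E)\phi).$$

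For each $E$, choose $\theta$ such that $n\theta\phi=\log^6n$. Then $1/n\le\theta\le n^{-1/2}\log^3n$. If $|\lambda_j-E|\le E\theta$, the imaginary part of (4) gives
$$(e^\mathsf{T}\mathbf v_j)^2\le\frac{2E\theta|\Im\mathcal D|}{|\mathcal D|^2}\lesssim\begin{cases}\theta/\phi\lesssim n\log^6n/r^2,&E\in[\ell/2,2\ell],\\ \theta\phi=\log^6n/n,&\text{otherwise.}\end{cases}\tag{6}$$
The same bound holds for $(\xi^\mathsf{T}\mathbf u_j)^2$.

With probability tending to one, $\lambda_1\le\mathrm{tr}K\le n^C$. A union bound over the grid $E=L(1+1/n)^m\le n^C$ then covers all $j\in\mathcal J$. Since $r\le n$, both cases of (6) are $O(n\log^6n/r^2)$. This proves item 3 and, with Theorem 1, item 2.

If $r\to\infty$, then $\lambda_1\ge\frac1n\max_i\|x_i\|^2\ge\max(4\ell,L)$ with probability tending to one. The second case of (6) gives $s_1^2\lesssim\ell\log^6n/n\to0$, which proves item 4. ∎

### D. Individual noise eigenvalues and eigenvectors

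From now on, $r\ll\sqrt{n\ell}$. Writing $\rho=\rho(\ell)=r/n$, we have
$$\rho\ll\omega\le n^{-\delta/2}.$$
In particular, $\ell$ exceeds a positive power of $n$.

Let $n_I$ be the number of $b_k$ in an interval $I$. If $I$ has left endpoint $E$, set $\bar n_I=an\rho(E)|I|/E$. The next lemma gives estimates of Wegner and Minami type, by the resampling argument of [12].

**Lemma 3** *Up to negligible additive terms, $\mathbb E\,n_{[E,\infty)}\lesssim n\rho(E)$ for $E\ge L/4$, and, uniformly over $I\subset[\ell/4,4\ell]$,*
$$\mathbb E\,n_I\le(1+o(1))\bar n_I,\qquad \mathbb E\,n_I(n_I-1)\le(1+o(1))\bar n_I^2 .$$

*Proof.* Work under (F1). Let $Bu=bu$ with $\|u\|=1$ and $b\ge L/4$. From $u=Z^\mathsf{T}v/\sqrt b$ we get $\sum_iu_i^2/\tau_i\lesssim1/b$. The mass of $u$ outside $\mathcal I$ is thus $o(1)$.

With $T=\mathrm{diag}(\tau_i)_{i\in\mathcal I}$, the rows $\mathcal I$ of the eigenvalue equation read
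$$bT^{-1/2}u_{\mathcal I}=(cI+o(1))T^{1/2}u_{\mathcal I}+O(L^{1/4}),$$
with errors measured in norm. The left side is $O(\sqrt b)$, so $T^{1/2}u_{\mathcal I}$ is too. Hence
$$\sum_{i\in\mathcal I}\frac{(b-c\tau_i)^2}{b\tau_i}\,u_i^2=o(1).$$
For some deterministic $\eta_n\to0$, every such $u$ therefore has mass $1-o(1)$ on $\{i:c\tau_i\ge(1-\eta_n)b\}$. It follows that $n_{[E,\infty)}\le2\#\{i:c\tau_i\ge E/2\}$, which gives the first claim. It also follows that
$$n_I\le(1+o(1))\sum_im_i,\qquad m_i=\mathbf 1_{\{c\tau_i\ge(1-\eta_n)E\}}\sum_{b_k\in I}[u_k^0]_i^2 .$$

Now fix everything except $\tau_i$. By (2), the positive eigenvalues with $[u^0_k]_i\ne0$ are almost surely the solutions of $\zeta_i(x)=\tau_i$. They are simple, and $[u_k^0]_i^2$ equals
$$\gamma_i(x)=\frac{\zeta_i(x)}{x\zeta_i'(x)}=\Big(1+\frac{x\tilde h_i'(x)}{c-\tilde h_i(x)}\Big)^{-1}.$$
Change variables by $\tau_i=\zeta_i(x)$ on each monotone branch. For any $\Psi\ge0$,
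$$\mathbb E_{\tau_i}\sum_{b_k\in I}[u_k^0]_i^2\,\Psi(\tau_i,[u_k^0]_i^2)=\int_I\zeta_if(\zeta_i)\,\Psi(\zeta_i,\gamma_i)\,\frac{dx}x,\tag{7}$$
where the integrand is zero for $\zeta_i\le0$. Thus $\mathbb E_{\tau_i}m_i\le(1+o(1))\bar n_I/n$, which bounds $\mathbb E\,n_I$.

Resampling $\tau_i$ is a rank-one change of $ZZ^\mathsf{T}$. So $n_I-1\le n_I'$, where the resampled count $n_I'$ has the law of $n_I$ and does not depend on $\tau_i$. Integrating first in $\tau_i$ gives
$$\sum_i\mathbb E\,m_i(n_I-1)\le(1+o(1))\,\bar n_I\,\mathbb E\,n_I .$$
This proves the last claim. ∎

**Lemma 4** *Let both endpoints of $I$ be $\sim\ell$, and let $\bar n_I\to\infty$. Then $n_I/\bar n_I\to1$ in probability. For all but $o_p(\bar n_I)$ of the $b_k\in I$, the norm $\|u_k^0\|_4$ is $1-o(1)$ if $r\ll\sqrt n$, and is $o(1)$ if $r\gg\sqrt n$.*

*Proof.* Fix a real $x\sim\ell$. In terms of the eigenvalues $b_k'$ of $S_1$,
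$$\tilde h_1(x)=\frac1n\sum_k\frac{b_k'g_k^2}{b_k'-x},$$
where the $g_k$ are the coordinates of $w_1$ in an independent orthonormal basis. Lemma 3 and (F3) also hold with one sample removed.

Outside an event of probability $O(\kappa)+o(1)$, no $b_k'$ is within $\kappa\ell/r$ of $x$. Sum over dyadic distances inside $[\ell/2,2\ell]$, and use (F3) elsewhere. This gives
$$\tilde h_1(x)=O_p(\rho\log n)+o_p(1)=o_p(1),\qquad x\tilde h_1'(x)=O_p(r^2/n)+o_p(1).$$
In particular, $\zeta_1f(\zeta_1)/(a\rho)\to1$ in probability, uniformly in $x\in I$. This ratio is bounded on $\{c\zeta_1\ge\ell/2\}$.

Take $\Psi(t,\gamma)=\mathbf 1_{\{ct\ge\ell/2\}}$ in (7) and sum over $i$. We obtain $\mathbb E\,n_I\ge(1-o(1))\bar n_I$. With Lemma 3, this shows that $n_I/\bar n_I\to1$ in $L^2$.

If $r\ll\sqrt n$, the estimates above give $\gamma_1(x)\to1$. If $r\gg\sqrt n$, the counting result just proved, with one sample removed, places some $b_k'$ within $o_p(\ell/\sqrt n)$ of $x$. Its term alone makes $x\tilde h_1'(x)\to\infty$, so $\gamma_1(x)\to0$.

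Finally take $\Psi(t,\gamma)=\gamma\mathbf 1_{\{ct\ge\ell/2\}}$. The omitted coordinates carry mass $o(1)$ in each eigenvector. Hence $\bar n_I^{-1}\mathbb E\sum_{b_k\in I}\|u_k^0\|_4^4$ tends to $1$ and $0$ in the two cases. Since $\|u_k^0\|_4\le1$, the claims follow. ∎

### E. Proof of Theorem 2, item 1, and Theorem 3, item 1

**The center of the band.** By Lemma 1 and the intermediate value theorem, there is $x_*\sim\ell/c$ with
$$cx_*=\ell(1-h_*),\qquad h_*=\Re H(x_*(1+\imath\omega))=o(1).$$
Define
$$R_*=\mathrm{diag}(1-h_*/c,\ 1-h_*),\qquad E_*=\ell\det R_*=x_*(c-h_*),\qquad z_*=\sigma_*^2=E_*(1+\imath\omega).$$
Lemma 1 gives $h_*=H(z_*/(c-h_*))+o(\omega)$. By Lemma 2, $h(z_*)$ satisfies the same equation w.o.p. Subtracting, and using $\zeta H'\to0$ on the segment between the two arguments, we get $h(z_*)=h_*+o(\omega)$. By (5),
$$R(\sigma_*)=R_*+o(\omega).\tag{8}$$

Thus $\mathcal D(z_*)=-\imath E_*\omega(1+o(1))$, and (4) gives
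$$\sum_j\frac{(e^\mathsf{T}\mathbf v_j)^2}{1+d(\lambda_j)^2}\to1,\qquad\text{so that}\qquad\sum_{|d(\lambda_j)|\le1}s_j^2\sim\ell .\tag{9}$$

**Proof of Theorem 2, item 1.** As $Y-Y_0$ has rank two, the numbers of $\lambda_j$ and of $b_k$ in any positive interval differ by $O(1)$. By Lemma 3, the last sum in (9) has $O_p(1+r\omega)=o_p(\ell)$ terms. Hence $\max_{j\in\mathcal J}s_j\to\infty$.

Choose a constant $t$ with $\bar F(t)+C/t<1/4$. By (F1), with probability tending to one, for every unit $v$ more than half of the indices have both $\tau_i\le t$ and $(w_i^\mathsf{T}v)^2\le t$. By (1), the median of $\sqrt{n\lambda_j}|[\mathbf u_j]_i|$ is then within $t$ of $s_j$, for all $j$. So $s_{\hat\jmath}\to\infty$, and Theorem 1 concludes. ∎

**An eigenvector identity.** Let $(\nu,\psi^0_\nu)$ run over an orthonormal eigenbasis of $Y_0$, so that $\nu\in\{0,\pm\sqrt{b_k}\}$. Put $P_\nu=U^\mathsf{T}\psi_\nu^0\psi_\nu^{0\mathsf{T}}U$. Then $\sum_\nu P_\nu=I$ and $\mathbb E[\mathrm{tr}P_\nu\mid Z]\lesssim1/n$.

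For a spectral projector $\Pi$ of $Y_0$, identified with its set of eigenvalues, define
$$G^\Pi=\sum_{\nu\notin\Pi}\frac{\psi^0_\nu\psi_\nu^{0\mathsf{T}}}{\nu-\sigma},\qquad R^\Pi=\sum_{\nu\notin\Pi}\frac{\sigma P_\nu}{\sigma-\nu},\qquad M=I-\frac{\sqrt\ell}\sigma R^\Pi\Omega .$$
The vector $\psi_j=(\mathbf v_j,\mathbf u_j)/\sqrt2$ is a unit eigenvector of $Y$ for $\sigma=\sqrt{\lambda_j}$. With $t_j=U^\mathsf{T}\psi_j$, the eigenvalue equation gives
$$(I-\Pi)\psi_j=-\sqrt\ell\,G^\Pi U\Omega t_j,\qquad Mt_j=U^\mathsf{T}\Pi\psi_j,\qquad s_j^2=2\ell[t_j]_1^2 .\tag{10}$$

Two sums control $R^\Pi$:
$$\Lambda_0=\sum_\nu\min\Big(1,\frac{|\nu|}{\sqrt L}\Big)\mathrm{tr}P_\nu,\qquad \Lambda_1=\sum_\nu\frac{\sqrt\ell\,|\nu|}{|\nu-\sigma_*|^2}\,\mathrm{tr}P_\nu .$$
By (F3) and Cauchy–Schwarz, $\Lambda_0=o_p(1)$. In $\Lambda_1$, the positive $\nu$ with $\nu^2\in[\ell/2,2\ell]$ contribute $O_p(\rho/\omega)+o_p(1)$ by Lemma 3. The others contribute $O(\Lambda_0)$. So $\Lambda_1=o_p(1)$ as well.

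Let $\omega\le q=O(1)$, and suppose that:

- $\sigma$ and all $\nu\in\Pi$ are of order $\sqrt\ell$ and within $O(q\sqrt\ell)$ of $\sigma_*$;
- $|\nu-\sigma|\gtrsim q\sqrt\ell$ for all $\nu\notin\Pi$.

Then $|\nu-\sigma|\gtrsim|\nu-\sigma_*|$ for $\nu\notin\Pi$. For these $\nu$ we use
$$\frac\sigma{\sigma-\nu}-\frac{\sigma_*}{\sigma_*-\nu}=\frac{\nu(\sigma_*-\sigma)}{(\sigma-\nu)(\sigma_*-\nu)},$$
and we bound the terms $\nu\in\Pi$ of $R(\sigma_*)$ directly. This gives $\|R^\Pi(\sigma)-R(\sigma_*)\|\lesssim q\Lambda_1$. By (8), uniformly over such $q,\sigma,\Pi$,
$$R^\Pi(\sigma)=R_*+o_p(q),\qquad \det M=1-E_*/\sigma^2+o_p(q).\tag{11}$$

**Lemma 5** *Fix $D\ge1$. With probability tending to one,*
$$\sum_{j\in\mathcal J,\ |d(\lambda_j)|\ge D}s_j^2\le\Xi_D,\qquad\text{where}\quad\mathbb E\,\Xi_D\le Cr\omega/D+o(1+r\omega)$$
*and $C$ does not depend on $D$.*

*Proof.* First consider the $\lambda_j\in[\ell/2,2\ell]$ with $q\le|\lambda_j/E_*-1|<2q$, where $q=2^mD\omega$. Let $\Pi$ select the positive $\nu$ with $\nu^2\in[\ell/4,4\ell]$ and $q/2\le|\nu^2/E_*-1|\le4q$.

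By (11), $\|M^{-1}\|\lesssim1/q$. By (10) and Bessel's inequality, these $j$ contribute at most $C\ell q^{-2}\|\Pi U\|_F^2$. By Lemma 3 this has mean $O(\ell\rho/q)$, up to a negligible term. Since $\ell\rho=r\omega^2$, the sum over $m\ge0$ is $O(r\omega/D)$.

Next consider the dyadic blocks $\lambda_j\in[E,2E]$ with $L/2\le E\le\ell/4$, and the single block $\lambda_j\ge E=2\ell$. Let $\Pi$ select $\nu\ge\sqrt{E/2}$. Then $\|R^\Pi-I\|\lesssim\Lambda_0$, so $\|M^{-1}\|\lesssim\sqrt{E/\ell}$. The block contributes at most $CE\|\Pi U\|_F^2$, which has mean $O(E\rho(E))$ up to a negligible term.

By regular variation, these means sum to $o(1)$ if $a>1$. If $a\le1$, they sum to at most $\ell^{1+o(1)}\rho=r\omega^2n^{o(1)}=o(r\omega)$. ∎

**Proof of Theorem 3, item 1.** Let $r\omega\to0$. By Lemma 5 and Theorem 1, all $j\in\mathcal J$ with $|d(\lambda_j)|\ge1$ have error tending to $1/2$, uniformly. By (9), some $j$ has $|d(\lambda_j)|\le1$.

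By Lemma 3, with probability tending to one no $b_k$ has $|d(b_k)|\le2$. For any $j$ with $|d(\lambda_j)|\le1$, we may thus use (10) and (11) with $\Pi=0$. The equation $Mt_j=0$ gives $t_j=\Omega t_j+o_p(1)$. Moreover,
$$\psi_j=\frac{\sqrt\ell}\sigma\big(I-Y_0(Y_0-\sigma)^{-1}\big)U\Omega t_j,\qquad\|Y_0(Y_0-\sigma)^{-1}U\|_F^2\lesssim\Lambda_0+\Lambda_1 .$$
Hence $\psi_j=\pm(e,\xi)/\sqrt2+o_p(1)$. By orthogonality there is only one such $j$. Its alignment tends to one and $s_j^2\sim\ell$, so its error tends to zero. ∎

### F. Proof of Theorem 3, item 2

Let $r\omega\to\infty$. We pair almost every eigenvector in the band with a noise eigenvector. Fix a large $D$ and a small $\kappa>0$, and put
$$\nu_k=\sqrt{b_k},\qquad d_k=d(b_k),\qquad\Delta=\sqrt\ell/r .$$
Thus $\Delta$ is the order of the spacing of the $\nu_k$. Call an index $k$ with $1/D\le|d_k|\le D$ *good* if:

- **(a)** no other eigenvalue of $Y_0$ lies within $2\kappa\Delta$ of $\nu_k$;
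- **(b)** $\mathrm{tr}P_{\nu_k}\le1/(\kappa n)$;
- **(c)** $\sum_{\nu\ne\nu_k}\ell\,\mathrm{tr}P_\nu/(\nu-\nu_k)^2\le\kappa^{-2}(1+r^2/n)$;
- **(d)** some real $\sigma$ with $\kappa\Delta/2\le|\sigma-\nu_k|\le\kappa\Delta$ satisfies $\|R(\sigma)-R_*\|\le\eta_n\omega$.

Here $\eta_n\to0$ is a deterministic sequence that decreases slowly enough.

**Step 1: most indices are good.** Constants in this step may depend on $D$ but not on $\kappa$. Let $\Pi'$ select the positive $\nu$ with $|d(\nu^2)|\le2D$. Cover this range by overlapping intervals of length $2x\Delta$. By Lemma 3, the expected number of pairs in $\Pi'$ at distance at most $x\Delta$ is $O(xr\omega)$, for $x\ge\kappa$.

So (a) fails for $O(\kappa r\omega)$ indices on average. The same holds for (b), by Markov's inequality given $Z$.

In (c), the $\nu\notin\Pi'$ contribute $O(1+\Lambda_1)$. The contribution of the $\nu\in\Pi'$, summed over all $k$ that satisfy (a), has mean at most
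$$C\sum_{m\ge1}2^m\kappa\,r\omega\cdot\frac{r^2/n}{(2^m\kappa)^2}\lesssim\frac{r\omega}\kappa\cdot\frac{r^2}n .$$
Markov's inequality again leaves $O(\kappa r\omega)$ failures on average, on the event $\Lambda_1\le1$.

For (d), (11) gives $R^{\Pi'}(\sigma)=R_*+o_p(\omega)$ uniformly on $|d(\sigma^2)|\le3D/2$. For the remaining terms we use Boole's identity [13]: if $m_\nu\ge0$, the set $\{\sigma\in\mathbb R:|\sum_\nu m_\nu/(\sigma-\nu)|>t\}$ has measure $2\sum_\nu m_\nu/t$.

Apply it to the quadratic forms of the $P_\nu$, $\nu\in\Pi'$, at $(1,0)$, $(0,1)$ and $(1,1)$. The $\sigma$ in the band with $\|R-R^{\Pi'}\|>\eta_n\omega/2$ then have measure at most
$$C\sqrt\ell\,\|\Pi'U\|_F^2/(\eta_n\omega)=O_p(\sqrt\ell\,\rho/\eta_n).$$
Indices that satisfy (a) and fail (d) occupy disjoint parts of this set, each of measure $\kappa\Delta$. Their number is $O_p(r\rho/(\kappa\eta_n))$, which is $o_p(r\omega)$ when $\eta_n\gg\rho/\omega$.

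**Step 2: a good index produces an eigenvector.** Constants may now depend on $\kappa$. Let $k$ be good, and let $\Pi$ project on $\psi^0=(v_k^0,u_k^0)/\sqrt2$.

At the point given by (d), condition (b) shows that $R-R^\Pi=O(\rho)$. By (a) and (c), on $|\sigma-\nu_k|\le\kappa\Delta$ the derivative of $R^\Pi$ is $O((1+r^2/n)/\sqrt\ell)$. So $R^\Pi$ varies there by $O(1/r+\rho)=o(\omega)$. Throughout this interval we therefore have $R^\Pi=R_*+o(\omega)$, and
$$M^{-1}=\frac1{\omega d_k}\left[\begin{pmatrix}1&1\\1&1\end{pmatrix}+o(1)\right],\qquad\|G^\Pi U\|^2\lesssim\frac{1+r^2/n}\ell=o(1).\tag{12}$$
With (b), this gives $\|M^{-1}U^\mathsf{T}\psi^0\|=O(\ell^{-1/2})$.

At $\sigma=\nu_k$, set $t=M^{-1}U^\mathsf{T}\psi^0$ and $\tilde\psi=\psi^0-\sqrt\ell\,G^\Pi U\Omega t$. Then $\|\tilde\psi\|\ge1$, $U^\mathsf{T}\tilde\psi=t$, and
$$\|(Y-\nu_k)\tilde\psi\|=\sqrt\ell\,\|\Pi U\Omega t\|=O(n^{-1/2})=o(\Delta).$$
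So some $\sqrt{\lambda_j}$ lies within $o(\Delta)$ of $\nu_k$. It has $d(\lambda_j)=d_k+o(1)$, and by (a) distinct good $k$ give distinct $j$.

For this $j$, (10) gives $t_j=(\psi^{0\mathsf{T}}\psi_j)M^{-1}U^\mathsf{T}\psi^0$. Then (10) and (12) give $\|(I-\Pi)\psi_j\|=o(1)$, so $|\psi^{0\mathsf{T}}\psi_j|\to1$. We conclude that
$$s_j=\frac{|\chi_k|}{|d_k|}+o(1),\qquad\chi_k=\sqrt n\,(e^\mathsf{T}v_k^0+\xi^\mathsf{T}u_k^0).\tag{13}$$
Since $Y-Y_0$ has rank two, the number of unpaired $\lambda_j$ with $1/D\le|d(\lambda_j)|\le D$ is at most the number of bad indices plus $O(1)$.

**Step 3: counting.** By Lemma 4, the measure $(r\omega)^{-1}\sum_k\delta_{d_k}$ converges to $a\,dx$ on bounded intervals, in probability.

Condition on $Z$ and take $k\ne k'$. The pair $\sqrt n(e^\mathsf{T}v_k^0,e^\mathsf{T}v_{k'}^0)$ converges in law to two independent $\mathcal N(0,1/c_0)$ variables. After discarding the exceptional indices of Lemma 4, the independent pair $\sqrt n(\xi^\mathsf{T}u_k^0,\xi^\mathsf{T}u_{k'}^0)$ behaves as follows, uniformly in $k,k'$.

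- If $r\ll\sqrt n$, the two vectors are close to distinct coordinate vectors, up to sign. The pair converges to two independent random signs.
- If $r\gg\sqrt n$, the two vectors are orthonormal and their entries vanish uniformly. By Lindeberg's theorem, the pair converges to two independent standard normal variables.

So the $|\chi_k|$ are asymptotically pairwise independent copies of $|\chi|$. Apply Chebyshev's inequality and (13), then let $\kappa\to0$. For every $s>0$ and every fixed interval $I$,
$$\frac{\#\{j:\ d(\lambda_j)\in I,\ 1/D\le|d(\lambda_j)|\le D,\ s_j\ge s\}}{r\omega}\to a\int_{I\cap\{1/D\le|x|\le D\}}\mathbb P(|\chi|\ge s|x|)\,dx .$$

The range $|d(\lambda_j)|<1/D$ contains $(2a/D+o_p(1))r\omega$ eigenvalues. By Lemma 5, the range $|d(\lambda_j)|>D$ contains at most $\Xi_D/s^2$ indices $j\in\mathcal J$ with $s_j\ge s$. We may thus let $D\to\infty$. The limit is continuous in $s$, so Theorem 1 allows us to replace the condition $s_j\ge s_\varepsilon$ by $\mathrm{err}_j\le\varepsilon$. For $I=\mathbb R$, the integral equals $2\mathbb E|\chi|/s_\varepsilon$.

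It remains to obtain the order of $N(\varepsilon)$ without any assumption on $r/\sqrt n$. The upper bound $O_p(r\omega)$ follows from Lemmas 3 and 5. For the lower bound, condition on both $Z$ and $\xi$. The $\chi_k$ are then shifts of asymptotically pairwise independent $\mathcal N(0,1/c_0)$ variables. A shift can only increase the probability that a centered normal variable leaves a symmetric interval. The same argument thus bounds $N(\varepsilon)/(r\omega)$ below by a positive constant, with probability tending to one. ∎
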